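\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Volume Law for Stable Field Representations:\\ Attained with Two Controls, Broken with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a parametric family of electromagnetic fields is compressed into $L$ latent coordinates, the decoder must amplify latent errors by at least a constant times $V^{1/L}$, where $V$ is the volume of the family in its pullback metric. This bound has been proposed as a way to predict, before training, how the sensitivity of a learned decoder grows with electrical size, but it was shown to be attained only for an arc with one latent coordinate. We prove that the prediction is correct for every regular family that forms a curve or an orientable surface of bounded genus, however uneven its metric: the optimal sensitivity is of order $V^{1/L}$ for every $L$ above the intrinsic dimension, at arbitrarily fine accuracy. The proof rests on a geometric theorem: every orientable triangulated surface of bounded genus with $n$ vertices embeds with unit thickness in a three-dimensional cube of volume $O(n)$. With three controls the prediction can fail. A steered Gaussian beam with adjustable aspect ratio and electrical size $s$ has volume $\frac12s\ln s$, trivial topology, and no folds, yet its optimal sensitivity is of order $s^{1/(L-1)}$ for every $L\ge3$. This family needs exactly one latent coordinate more than its volume predicts.
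\end{abstract}

\section{Introduction}

Electromagnetic Information Theory measures the complexity of the fields radiated by unconstrained sources through their number of degrees of freedom \cite{bucci}. The strength of this number is that it answers two questions at once: that many coordinates are needed to represent the fields, and that many suffice.

Migliore \cite{migliore} has recently extended the theory to sources driven by a few controls. The accessible fields then form a curved manifold $\E$ of dimension $d$, whose volume grows with electrical size. Using the covering arguments of \cite{cohen,petrova}, he showed that a representation with $L$ latent coordinates and a fixed accuracy has a decoder sensitivity of order at least $\Vol_d(\E)^{1/L}$. The resulting growth, called Lipschitz migration, is his benchmark for autoencoders.

The sufficiency half of this theory is missing. In \cite{migliore} the bound is matched only for an arc with $L=1$. For a torus of fields and for a long closed orbit, the trained networks used more coordinates than topology requires, and it was left open whether such an excess is intrinsic. We say that a family obeys the \emph{volume law} if its optimal sensitivity is of order $\Vol_d(\E)^{1/L}$. Only for such families does the volume predict what a representation can achieve.

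Our contribution is to find how many controls are compatible with a general volume law. It holds for all regular curves and orientable surfaces of bounded genus as soon as $L>d$, with no assumption on how the metric varies with the controls (Theorem~\ref{th:law}). It fails for $d=3$, at every latent dimension, for an elementary family of beams whose optimal sensitivity we determine up to constants (Theorem~\ref{th:beam}).

The closest earlier work concerns thick embeddings, in which disjoint simplices of a complex must stay at unit distance. For graphs, these were studied by Kolmogorov and Barzdin \cite{kb}, in circuit layout \cite{leiserson,lr}, and more recently in \cite{barrett}. For a two-dimensional complex with $n$ vertices and bounded degree, Gromov and Guth \cite[Th.~2.1]{gg} obtain a ball of radius $O(n^{1/(L-2)}\log^6n)$ in $\R^L$, $L\ge5$. Orientable polyhedral surfaces can also be folded flat in $\R^3$ \cite{bern}, but with layers at zero distance. For orientable surfaces of bounded genus we obtain the optimal radius $O(n^{1/L})$ for all $L\ge3$, with no bound on the degrees. To our knowledge this is new even for spheres.

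The paper has three parts. Sections~\ref{sec:setting} and~\ref{sec:law} give the definitions and the general results. Sections~\ref{sec:case1} and~\ref{sec:case2} are case studies, the first on the families of \cite{migliore} and the second on the beam that breaks the law. The proofs are in the appendices.

\section{Field Families and Their Optimal Sensitivity}
\label{sec:setting}

\subsection{Stable Representations}

Let $\E$ be a compact set of fields in a Hilbert space $\mathcal H_E$. The fields are divided by a common reference norm, so that all distances are relative. As in \cite{migliore}, a representation consists of a continuous encoder $\Psi:\E\to\R^L$ and a Lipschitz decoder $\Phi_{\rm dec}:\R^L\to\mathcal H_E$. Its error is $\sup_{f\in\E}\|f-\Phi_{\rm dec}(\Psi(f))\|$ and its sensitivity is
\[
\Gamma_{\rm dec}=\operatorname{Lip}(\Phi_{\rm dec})\,\operatorname{diam}\Psi(\E).
\]
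We denote by $\Gamma_L^\star(\E,\eps)$ the infimum of $\Gamma_{\rm dec}$ over the representations with error at most $\eps$. The stable latent dimension $L_{\rm stab}(\eps,\bar\Gamma)$ is the least $L$ for which some representation has error at most $\eps$ and sensitivity at most $\bar\Gamma$.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when also $Y\lesssim X$. The constants never depend on the electrical size, the volume, or the accuracy.

After rescaling the latent space so that $\operatorname{Lip}(\Phi_{\rm dec})=1$, a representation with error $\eps$ satisfies
\begin{equation}\label{eq:sep}
\|f-f'\|\le|\Psi(f)-\Psi(f')|+2\eps .
\end{equation}
Conversely, a Lipschitz map from a subset of $\R^L$ to $\mathcal H_E$ extends to $\R^L$ with the same constant, by Kirszbraun's theorem \cite{bl}. Hence a continuous $\Psi$ with $\|f-f'\|\lesssim|\Psi(f)-\Psi(f')|$ gives an exact representation with $\Gamma_{\rm dec}\lesssim\operatorname{diam}\Psi(\E)$. The problem is therefore to pack $\E$ into a small ball without tearing it and without bringing distinguishable fields together.

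\subsection{Regular Families}

Let $\Sigma$ be a compact connected triangulated $d$-manifold, possibly with boundary. We measure distances on $\Sigma$ by
\[
\rho(x,y)=\sum_{v}|x_v-y_v|\le2,
\]
where $x_v$ is the barycentric coordinate of $x$ at the vertex $v$. Disjoint simplices are at distance $2$, and simplicial maps do not increase $\rho$. We call $\E$ \emph{$K$-regular} if there are such a $\Sigma$ and a bijection $\Phi:\Sigma\to\E$ with
\begin{equation}\label{eq:reg}
K^{-1}\rho(x,y)\le\|\Phi(x)-\Phi(y)\|\le K\rho(x,y).
\end{equation}
In words, the control space can be meshed so that each element is one resolution cell. The mesh may be arbitrarily graded and anisotropic in the original controls.

This expresses the hypothesis of \cite{migliore} that the family does not bend or fold more tightly as it grows. For example, a smooth closed surface is $K$-regular, with $K$ depending only on a lower bound for its reach and an upper bound for its diameter in field space. Indeed, the reach controls the curvature, the injectivity radius, and the arcs spanned by short chords \cite{aamari}, and manifolds of bounded geometry have uniformly bi-Lipschitz triangulations \cite{bdg}. Only \eqref{eq:reg} is used below.

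\section{Attainability of the Metric-Volume Bound}
\label{sec:law}

\subsection{One and Two Controls}

\begin{theorem}[Volume law]\label{th:law}
Let $\E$ be a $K$-regular curve ($d=1$) or a $K$-regular orientable surface of genus $g$ ($d=2$), with or without boundary. For every $L\ge d+1$ and every $0<\eps\le1/(2K)$,
\begin{equation}\label{eq:law}
\Gamma_L^\star(\E,\eps)\asymp\Vol_d(\E)^{1/L},
\end{equation}
with constants depending only on $K$, $g$, and $L$. The lower bound holds for all $L\ge1$.
\end{theorem}

The lower bound is that of \cite{migliore}, and the upper bound is new (Appendix~\ref{app:law}). Since its constant does not depend on $\eps$, the decoder-stable width of \cite{migliore} is zero as soon as $\bar\Gamma\ge C\,\Vol_d(\E)^{1/L}$.

The main case is $d=2$, $L=3$. General position is of no help there, since two sheets in $\R^3$ generically cross along curves. The case is settled by the following result (Appendix~\ref{app:surface}).

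\begin{theorem}[Surfaces fit in linear volume]\label{th:surface}
Let $\Sigma$ be a closed connected orientable triangulated surface of genus $g$ with $n$ vertices. There are an embedded surface $S\subset[0,Cn^{1/3}]^3$ and a map $\Pi:S\to\Sigma$, which is a uniform limit of homeomorphisms, such that
\[
\rho(\Pi(p),\Pi(q))\le C|p-q|\qquad\text{for all }p,q\in S,
\]
where $C$ depends only on $g$.
\end{theorem}

If $\Pi'$ is a homeomorphism within $1/2$ of $\Pi$, its inverse keeps disjoint simplices at distance at least $1/C$. After scaling, this is an embedding of unit thickness in a cube of volume $O(n)$. The vertices alone require volume of that order.

\subsection{Uniformly Stretched Families}

With any number of controls, the volume bound is attained if electrical size stretches all of them at the same rate (Appendix~\ref{app:fold}).

\begin{proposition}\label{prop:uniform}
Let $\Theta\subset\R^L$ be a compact polyhedron of dimension $d$, let $s\ge1$, and let $\Phi_s:\Theta\to\mathcal H_E$ be injective, with
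$\|\Phi_s(\theta)-\Phi_s(\theta')\|\le K\min\{1,s|\theta-\theta'|\}$.
Then $\Gamma_L^\star(\Phi_s(\Theta),0)\le Cs^{d/L}$, where $C$ depends only on $\Theta$, $K$, and $L$.
\end{proposition}

Theorem~\ref{th:law} says that for $d\le2$ no such uniformity is needed. Section~\ref{sec:case2} shows that for $d=3$ it cannot simply be dropped.

\section{Case Study 1: Loops, Tori, and Annuli of Fields}
\label{sec:case1}

\emph{Closed orbits.} Consider a simple closed curve of fields of length $\ell\ge1$ and bounded diameter, such as the orbit of a cylinder under rotating illumination. Parametrize it at constant speed by the boundary of a square. Proposition~\ref{prop:uniform} gives an exact representation with two coordinates and $\Gamma_{\rm dec}\lesssim\ell^{1/2}$. The constant does not depend on how closely distant parts of the curve approach each other. Thus the near-coincidence of the two halves of the orbit of a small elliptic cylinder, observed in \cite{migliore}, does not by itself force a sensitive decoder.

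\emph{Tori.} Two independent load phases give a torus of fields whose metric is distorted by mutual coupling. By Theorem~\ref{th:law}, three coordinates attain the volume bound for every regular torus. The gain from a fourth coordinate is, up to constants, the same as for a flat square of equal area.

\emph{Annuli.} Consider the dual-polarized array of $N$ elements in \cite{migliore}, steered over a fixed sector about broadside, with the polarization angle making a full turn. The normalized fields form a regular annulus of area $\asymp N$. It contains $\asymp N$ polarization circles at mutual distance $\gtrsim1$. An exact encoder with $L=2$ sends these to nested Jordan curves, so \eqref{eq:sep} gives $\Gamma_{\rm dec}\gtrsim N$, far above the volume bound $N^{1/2}$. One spare coordinate brings the sensitivity down to order $N^{1/3}$ at any positive accuracy.

\section{Case Study 2: A Steered Beam with Adjustable Aspect Ratio}
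\label{sec:case2}

\subsection{Field Geometry}

A planar aperture has a Gaussian taper with widths $w$ and $\bar w$, measured in units of the inverse wavenumber. The effective area is fixed by $w\bar w=s$. The controls are the direction cosines $u,v\in[-\frac12,\frac12]$ and the shape parameter $t=\ln w\in[0,\ln s]$. As $t$ increases, a fan beam turns into a pencil beam and then into the perpendicular fan beam. The largest width $s$ is the electrical size. The aperture field, of unit norm in $L^2(\R^2)$, is
\[
\Phi_s(u,v,t)(x,y)=\frac1{\sqrt{\pi s}}\exp\Bigl(-\frac{x^2}{2w^2}-\frac{y^2}{2\bar w^2}+\mathrm j(ux+vy)\Bigr).
\]
Let $\mathcal B_s$ be the set of these fields. For two control settings with differences $\Delta u,\Delta v,\Delta t$, Gaussian integration gives
\begin{equation}\label{eq:corr}
\langle\Phi_s,\Phi_s'\rangle=\frac1{\cosh\Delta t}\exp\Bigl(-\frac{ww'\Delta u^2+\bar w\bar w'\Delta v^2}{4\cosh\Delta t}\Bigr).
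\end{equation}
The pullback metric is $dt^2+\frac12w^2du^2+\frac12\bar w^2dv^2$, the metric of Sol geometry, and $\Vol_3(\mathcal B_s)=\frac12s\ln s$. With $D=|\Delta t|+w|\Delta u|+\bar w|\Delta v|$, \eqref{eq:corr} also gives
\begin{equation}\label{eq:D}
\|\Phi_s-\Phi_s'\|\asymp\min\{1,D\},\qquad
\|\Phi_s-\Phi_s'\|\le\tfrac65\ \Longrightarrow\ D\lesssim1 .
\end{equation}
Hence $\mathcal B_s$ is an embedded cube, and a ball of radius $r\le1$ centered on it contains a volume $O(r^3)$ of it. The regularity condition of \cite{migliore} thus holds uniformly in $s$, and the volume predicts a sensitivity of order $(s\ln s)^{1/L}$.

\subsection{Optimal Sensitivity}

\begin{theorem}[Failure of the volume law]\label{th:beam}
For every $L\ge3$, $s\ge4$, and $0\le\eps\le\frac12$,
\[
\Gamma_L^\star(\mathcal B_s,\eps)\asymp s^{1/(L-1)},
\]
with constants depending only on $L$. The lower bound also holds for $L=2$. For $L=1$ and large $s$, no representation has error at most $\frac12$.
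\end{theorem}

The proof is in Appendix~\ref{app:beam}. There are about $s$ distinguishable fan beams of each orientation, and every beam of the first kind can be deformed into every beam of the second. Only a fraction $O(1/s)$ of these deformations passes near any one field. Some hyperplane of the latent space cuts a quarter of them, and it must then hold about $s$ distinguishable fields in $L-1$ dimensions.

\begin{corollary}[Stable latent dimension]
Let $0<\alpha<\frac12$, with $1/\alpha$ not an integer, and let the sensitivity budget be $\bar\Gamma=\Vol_d^{\,\alpha}$. At the accuracies of the two theorems and for sufficiently large volume, $L_{\rm stab}=\lceil1/\alpha\rceil$ for every family in Theorem~\ref{th:law}, whereas $L_{\rm stab}=\lceil1/\alpha\rceil+1$ for $\mathcal B_s$.
\end{corollary}

This follows by comparing $\alpha$ with $1/L$ and with $1/(L-1)$. The extra coordinate is a property of the fields, and no architecture or training method can remove it.

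\section{Conclusion}

For regular curves and orientable surfaces of fields, the metric volume gives both a necessary and a sufficient decoder sensitivity once there is one spare latent coordinate. With three controls, the way in which one control trades resolution between the other two can cost a full coordinate.

The constants in our constructions have not been evaluated. The results therefore describe growth with electrical size and do not decide between three and four coordinates for one particular small array. We have not treated nonorientable surfaces, nor whether training finds the optimal representations.

\appendices

\section*{Guide to the Appendices}

Appendix~\ref{app:fold} develops a tool for folding boxes and proves Proposition~\ref{prop:uniform}. Appendix~\ref{app:surface}, which is independent of it, proves Theorem~\ref{th:surface}. Appendices~\ref{app:law} and~\ref{app:beam} prove Theorems~\ref{th:law} and~\ref{th:beam}. PL means piecewise linear. We use without comment that a PL embedding of a compact polyhedron is bi-Lipschitz, so that finitely many such embeddings have common constants.

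\section{Folding of Boxes}
\label{app:fold}

Folding a long box into a cube is classical \cite{guth,gg}. We need a version in which the thickness of the box varies continuously, and we obtain it from a self-similar construction like the Peano snake of \cite{acm}. The coordinatewise contraction in the proof of Proposition~\ref{prop:uniform} is in the spirit of \cite{matousek}.

For a vector of lengths $\mathbf a$, put $|x|_{\mathbf a}=\min\{1,\sum_ia_i|x_i|\}$.

\begin{lemma}[Variable folding]\label{lem:fold}
Let $1\le A\le B$. There are maps $F_a=F_a^{B,A}:[0,1]^2\to[0,1]^2$, $1\le a\le A$, jointly continuous in $(a,x)$, such that $F_A$ is the identity and, with an absolute constant,
\[
|x-x'|_{(AB/a,\,a)}\lesssim|F_a(x)-F_{a'}(x')|_{(B,A)}+|a-a'|.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil B/A\rceil$. We construct maps $p_\tau$, $\tau\ge0$, of $[0,m]\times[0,1]$ into itself, with $p_0$ the identity, such that
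\begin{align}
|p_\tau(x)-p_\tau(x')|&\gtrsim\min\{5^{-\tau},\ 5^\tau|x_1-x_1'|+5^{-\tau}|x_2-x_2'|\},\label{eq:p1}\\
|p_\tau(x)-p_{\tau'}(x)|&\lesssim|5^{-\tau}-5^{-\tau'}|.\label{eq:p2}
\end{align}
The lemma follows by multiplying these inequalities by $A$, putting $a=A5^{-\tau}$, and dividing the first coordinate by $m$ in the source and the target.

A \emph{tile} is a square with an entry side and a different exit side. Up to rotation there are three types. For each type, fix an orientation-preserving PL embedding of $[0,1]^2$ in the tile, called its \emph{strip}. The strip maps $\{0\}\times[0,1]$ and $\{1\}\times[0,1]$ affinely onto the middle thirds of the entry and exit sides, and everything else into the interior. For the straight type take $x\mapsto(x_1,(1+x_2)/3)$.

Divide a tile into $5\times5$ squares, and start at the middle square of its west side. The sequences of compass moves
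\[
\texttt{NNESSSWSEE\,NNNNEESWSSSENN},\qquad
\texttt{NNESSSWSEE\,EENWWNEENNWSWN}
\]
visit every square once and end at the middle of the east and north sides, respectively. A reflection gives the third case. Each tile is thereby refined into a chain of $25$ tiles.

Start with a row of $m$ straight unit tiles and refine $j$ times. Let $q_j$ map $[(i-1)25^{-j},i25^{-j}]\times[0,1]$ onto the strip of the $i$th tile. Then $q_j$ satisfies \eqref{eq:p1} with $\tau=j$. For points in equal or consecutive tiles, this holds because there are finitely many PL configurations. Strips in other pairs of tiles are at distance $\gtrsim5^{-j}$, because a strip meets the boundary of its tile only at its two ends.

Let $\eta$ be the increasing homeomorphism of $[0,1]$ that is affine on each third and maps $[\frac13,\frac23]$ onto $[\frac7{15},\frac8{15}]$. Both the strip of a unit tile and its refinement leave two complementary disks. By the PL Schoenflies theorem \cite{moise}, some PL homeomorphism $H$ of the tile carries the first parametrized strip to the second and equals $\eta\times\eta$ on the boundary. Join the identity to $\eta\times\eta$ linearly, and then $\eta\times\eta$ to $H$ by Alexander's trick with the boundary fixed. This isotopy is uniformly bi-Lipschitz and has bounded speed. Its copies on adjacent tiles agree on common sides, since $\eta$ is symmetric.

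Together, the copies give uniformly bi-Lipschitz homeomorphisms $H_{j,\tau}$ of the rectangle, $0\le\tau\le1$, with speed $O(5^{-j})$ and $H_{j,1}\circ q_j=q_{j+1}$. Put $p_{1+j+\tau}=H_{j,\tau}\circ q_j$. On $0\le\tau\le1$, let $p_\tau$ interpolate linearly between the identity and $q_0$. Then \eqref{eq:p1} and \eqref{eq:p2} hold.
\end{proof}

\begin{lemma}[A box folds into a cube]\label{lem:box}
Let $Q\subset\R^L$ be a box of volume $R^L$ with all sides at least $1$. There is a continuous $G:Q\to[0,R]^L$ with $\min\{1,|p-q|\}\le C_L|G(p)-G(q)|$.
\end{lemma}

\begin{proof}
If $Q$ is not a cube, it has sides $a<R<b$. Lemma~\ref{lem:fold}, with $a'=a$ and $\{A,B\}=\{R,ab/R\}$, replaces these two sides by $R$ and $ab/R$. After fewer than $L$ such steps all sides equal $R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Rotate $\Theta$ so that the projection onto the first $d$ coordinates is injective on each simplex. For $j>d$, let $X_j$ be the projection of $s\Theta$ onto the first $j$ coordinates, and put
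\[
H_j(x)=\int_{-\infty}^{x_j}\max\bigl\{0,\,2-\dist((x_1,\dots,x_{j-1},z),X_j)\bigr\}\,dz .
\]
The set $X_j$ is a union of a fixed number of simplices with fixed directions, none parallel to the $j$th axis. The integrand is therefore supported on a set of bounded length, and $H_j$ is bounded and Lipschitz uniformly in $s$. If $x\in s\Theta$, the integrand is at least $1$ for $|z-x_j|\le1$. Hence, for $x,y\in s\Theta$,
\[
\min\{1,|x_j-y_j|\}\le|H_j(x)-H_j(y)|+C\min\Bigl\{1,\sum_{i<j}|x_i-y_i|\Bigr\}.
\]
By induction on $j$, the map $H=(x_1,\dots,x_d,H_{d+1},\dots,H_L)$ satisfies $\min\{1,|x-y|\}\lesssim|H(x)-H(y)|$. Its image lies in a box with sides at least $1$ and volume $O(s^d)$. Lemma~\ref{lem:box} completes the encoder.
\end{proof}

\section{Proof of Theorem~\ref{th:surface}}
\label{app:surface}

Recursion on separators, with boxes of flexible shape, comes from graph layout \cite{leiserson,lr}. The new element is a way of gluing pieces of surface along long curves, in three dimensions, at a negligible cost in volume. All constants in this appendix depend only on $g$. We use two published results on closed triangulated surfaces with $N$ vertices.

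\begin{itemize}
\item[(S1)] On a sphere with nonnegative vertex weights, there is a simple edge cycle of length at most $\sqrt{8N}$ such that the vertices strictly on either side carry at most $2/3$ of the total weight \cite{miller}.
\item[(S2)] On an orientable surface of positive genus, there is a noncontractible simple edge cycle of length at most $\sqrt{2N}$ \cite{ah}.
\end{itemize}

\emph{Idea of the proof.} Cut the surface along a curve of length $\ell\approx\sqrt n$, place the two parts in separate boxes, and rejoin them by a ribbon along which the decoded point does not change. A ribbon of width $\ell$, pleated like an accordion, has a cross-section of side $\sqrt\ell\approx n^{1/4}$. This is much less than the side $n^{1/3}$ of the boxes, so the relative losses at successive scales are summable.

\subsection*{Step 1: Cutting the surface}

A \emph{piece} is a compact connected oriented triangulated surface $P$. If it has $n$ vertices, $\ell$ boundary edges, and $b$ boundary circles, its \emph{size} is
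\[
\sigma_P=n+\ell^{7/4}.
\]
Let $\hat P$ be the closed surface obtained by coning off each boundary circle. Let $P^+$ be obtained by attaching the collar $\partial P\times[0,1]$, with two triangles for each boundary edge. We regard $P^+$ as $\hat P$ with a small disk removed around each apex.

A simple edge cycle $\gamma$ in $\hat P$ determines a \emph{cut} of $P^+$ with $|\gamma|$ edges. The cut is either a circle or a union of disjoint arcs, with at most two ends on each boundary circle. Cutting along it gives one or two pieces, the \emph{children} of $P$. Each child maps simplicially to $P^+$, and hence to $P$ by collapsing the collar.

Start with $\Sigma$. A piece with $\sigma_P\le\sigma_0$ is a leaf, where $\sigma_0$ is fixed below. Any other piece is cut by the first applicable rule:
\begin{itemize}
\item[(a)] if its genus is positive, use (S2);
\item[(b)] if $b\ge6$, use (S1) with unit weights on the apexes;
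\item[(c)] use (S1) with unit weights on all vertices of $P$ if $n\ge\sigma_P/2$, and on its boundary vertices otherwise.
\end{itemize}
Rule (a) gives children of smaller genus with at most $b+2$ circles. Rule (b) gives at most $\lfloor2b/3\rfloor+1<b$ circles, and rule (c) at most $6$. Thus $b\le b_0=\max\{6,2g\}$ throughout. On any branch of the tree, after the first $g+b_0$ cuts, at least every second cut follows rule (c).

In all cases $|\gamma|\le4\sqrt n$, and the children $Q$ satisfy $\sum n_Q\le n+\ell+2|\gamma|$ and $\sum\ell_Q=\ell+2|\gamma|$. Since $\ell\le\sigma_P^{4/7}$ and $|\gamma|\le4\sigma_P^{1/2}$,
\begin{equation}\label{eq:sum}
\sum_Q\sigma_Q\le\sigma_P+C\sigma_P^{13/14}.
\end{equation}
Under rule (c), each child has $n_Q\le\frac23n+\ell+|\gamma|$ in the first case and $\ell_Q\le\frac23\ell+2|\gamma|$ in the second. In both cases $\sigma_Q\le\frac56\sigma_P+C\sigma_P^{13/14}$. Choose $\sigma_0$ so that these error terms are at most $\sigma_P/100$. Then a descendant $Q$ lying $k$ generations below $P$ satisfies
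\begin{equation}\label{eq:decay}
\sigma_Q\le C\,(0.93)^k\sigma_P .
\end{equation}
In particular the tree is finite. Reading \eqref{eq:decay} upward from a leaf shows that $\sum\sigma_P^{-1/70}\le C$ along every branch.

Let $G_P$ be the graph formed by $\partial P^+$ and the cut; for a leaf, let $G_P=\partial P$. It has at most $5\sigma_P^{4/7}$ edges. Put $\lambda_P=\lceil3\max_Q\sigma_Q^{2/7}\rceil$, where $Q$ runs over $P$ and its descendants. Then $\lambda_P\asymp\sigma_P^{2/7}$, the graph $G_P$ has at most $\lambda_P^2$ edges, and $\lambda_P$ does not increase along a branch.

\subsection*{Step 2: Pleating the cuts}

Let $G$ be a graph with unit edges and no vertices of degree less than two. A \emph{$\lambda$-pleating} consists of a PL homeomorphism $U$ from $G$ to a metric graph $G_0$, a continuous height $\phi:G\to[-1,1]$, and a finite set $Z\subset G$ containing all branch points, such that:
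\begin{itemize}
\item $\phi$ is affine with slope $\pm1/\lambda$ on each component of $G\setminus Z$;
\item $U$ has slope at least $\kappa/\lambda$ within distance $1$ of $Z$.
\end{itemize}
Here $\kappa\in(0,1]$ will depend only on $g$. The pleating is \emph{standard} if $0\le\phi\le1$ and $Z$ consists of vertices and edge midpoints. For $x,y$ in the same component of $G$,
\begin{equation}\label{eq:pleat}
\min\{1,\dist_G(x,y)\}\le\frac\lambda\kappa\dist_{G_0}(Ux,Uy)+\lambda|\phi(x)-\phi(y)|.
\end{equation}
To see this, pull back a shortest path from $Ux$ to $Uy$. If the resulting path avoids $Z$, its length is $\lambda|\phi(x)-\phi(y)|$. Otherwise, either the whole path or a part of length $1$ lies within distance $1$ of $Z$.

We fix a standard pleating of $G_P$ with $\lambda=\lambda_P$. Divide $G_P$ at its branch points, and at one vertex of each circular component, into at most $3b_0+1$ paths. Let $G_0$ be the same graph with each path given length $1$. Divide each path at vertices into at most $\lambda$ segments of length at most $\lambda$. Let $\lambda\phi$ be the distance to the nearest end of a segment, and let $Z$ consist of the ends and midpoints of the segments. On a path of length $k$, let $U'$ be proportional to $1/k+1/\lambda$ within distance $1$ of $Z$, and to $1/k$ elsewhere. This density has integral at most $5$, so $U'\ge1/(5\lambda)$ near $Z$.

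Identify $\partial P$ with $\partial P^+$. Every boundary circle of $P$ or of a child traverses a bounded number of these paths. Give them equal shares of $\R/\Z$, starting at $0$ and following the boundary orientation. This induces a standard pleating of the circle with $G_0=\R/\Z$.

The boundary of a child now has two pleatings, one from its parent and one of its own. The next lemma connects them.

\begin{lemma}[Repleating]\label{lem:repleat}
Let $(U_0,\phi_0,Z_0)$ and $(U_1,\phi_1,Z_1)$ be standard $\lambda$-pleatings of $\R/\ell\Z$, $\ell\ge3$, with constant $\kappa$, where $U_0,U_1$ map onto $\R/\Z$ and preserve orientation. They are joined by a family of $\lambda$-pleatings with constant $\kappa/16$, indexed by a unit interval, along which $U(x)$ and $\phi(x)$ move with speed $O(1)$, uniformly in $x$.
\end{lemma}

\begin{proof}
Distinct points of $Z_i$ are at least $1/2$ apart, and $U_i$ has total variation $1$, so $|Z_i|\le2\lambda/\kappa$. The set $Z=Z_0\cup Z_1$ therefore divides the circle into $m\le4\lambda/\kappa$ arcs, each of length at least $1/2$. Put
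\[
\phi_\tau=\max\{\phi_0-\tau,\ \phi_1-1+\tau\},\qquad0\le\tau\le1 .
\]
This joins $\phi_0$ to $\phi_1$ with speed at most $1$. On the $k$th arc, $\phi_\tau$ has slope $\pm1/\lambda$ and at most one corner. If $\phi_0$ and $\phi_1$ have opposite slopes there, let $z_k(\tau)$ be the crossing point of the two affine functions in the maximum, clamped to the arc. Otherwise let $z_k$ be a fixed end of the arc. In both cases $|\dot z_k|\le\lambda$.

Let $\chi:\R\to\R$ vanish at $0$ and have derivative $1/2$ within distance $1$ of $\ell\Z$ and $0$ elsewhere. Lift $U_0,U_1$ to $\R$ with $U_i(0)\in[0,1]$, lift the arcs into $[0,2\ell]$, and set
\[
W_\tau(x)=\frac{1-m\mu}2\bigl(U_0(x)+U_1(x)\bigr)+\mu\sum_{k=1}^m\chi(x-z_k(\tau)),\qquad\mu=\frac\kappa{8\lambda}.
\]
Since $m\mu\le\frac12$ and $W_\tau(x+\ell)=W_\tau(x)+1$, this is the lift of a PL homeomorphism onto $\R/\Z$. Its slope is at least $\kappa/(4\lambda)$ within distance $1$ of $Z$, and at least $\kappa/(16\lambda)$ within distance $1$ of each $z_k(\tau)$. Hence $(W_\tau,\phi_\tau)$ is a pleating.

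At most six arcs come within distance $1$ of a given $x$, so $|\partial_\tau W_\tau|\le3\mu\lambda\le1$. Finally, join $U_0$ to $W_0$ linearly with $\phi_0$ fixed, and $W_1$ to $U_1$ linearly with $\phi_1$ fixed. These two stages preserve the slope condition. They have bounded speed because all the lifts are bounded on $[0,\ell]$.
\end{proof}

\subsection*{Step 3: Junctions, leaves, and cables}

Fix PL embeddings $\alpha_1,\dots,\alpha_{b_0}$ of $(\R/\Z)\times[-1,1]$ into disjoint disks in $(0,1)^2$, all counterclockwise and with the side $-1$ innermost. A \emph{port} is a square on the surface of a box, with a chart identifying it with $[0,1]^2$ by a similarity. Number the boundary circles of every piece. A pleating of $\partial P$ \emph{draws} its $j$th circle in a port by $x\mapsto\alpha_j(Ux,\phi(x))$.

A \emph{module} is a box containing a properly embedded compact surface, together with a $C$-Lipschitz map $\Pi$ from that surface to $(\Sigma,\rho)$. The boundary of the surface consists of curves drawn in ports. Within a fixed distance $c>0$ of the boundary of the box, the surface must consist of the segments perpendicular to the ports over these curves, with $\Pi$ constant on each segment.

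We build three kinds of modules. In each, $\Pi$ is first defined with values in a piece and then followed by the simplicial map from that piece to $\Sigma$. Note that, under this map, points $x,y$ of an edge graph $G$ go to points at distance at most $2\min\{1,\dist_G(x,y)\}$.

\emph{Junctions.} Let $P$ be a piece that is cut. Each boundary circle of $P$ or of a child, parametrized by $\R/\Z$ as in Step~2, maps to $G_0$. Let $J$ be the mapping cylinder of all these maps and $r:J\to G_0$ its projection. Then $J$ is an oriented surface, homeomorphic to a regular neighborhood of $G_P$ in $\hat P$. Since $G_0$ has a bounded number of edges, there are finitely many possibilities for $(J,r)$ with its labeled and parametrized boundary.

In the cube $[0,2]^3$, assign the ports $\{2\}\times[1,2]\times[0,1]$ and $\{2\}\times[0,1]^2$ to the first and second child. The port of $P$ may be any of the three unit squares on the faces at the origin, with any of its eight charts. Choose the charts of the children's ports so that all the core circles $\alpha_j(\cdot,0)$ in use, oriented as the boundary of $J$, turn in the same sense when seen from outside the cube.

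For each component of $J$, connect the disks bounded by its circles with a thin neighborhood of a tree in the cube, and attach as many solid handles as the genus of the component. Choose these solids disjoint. By the classification of oriented surfaces \cite{moise}, their frontiers form a PL copy of $J$ with the prescribed boundary parametrizations. This copy is two-sided, with the solids on the inner side. We obtain a PL embedding
\[
\iota:J\times[-1,1]\to[0,2]^3
\]
that restricts to the $\alpha_j$ on $\partial J\times[-1,1]$, meets the boundary of the cube only there, and is a perpendicular product along the mapping-cylinder segments near it. We fix one $\iota$ for each of the finitely many cases.

The junction of $P$ is the surface in $[0,2\lambda_P]^3$ formed by the points
\[
\lambda_P\,\iota\bigl(y,\phi(U^{-1}r(y))\bigr),\qquad y\in J,
\]
and $\Pi$ sends this point to $U^{-1}r(y)\in G_P$. The maps $r$ and $\iota^{-1}$ are uniformly Lipschitz, and different components are at distance $\gtrsim1$. By \eqref{eq:pleat}, the junction is a module.

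\emph{Leaves.} For a leaf $P$, use the same construction with $J=P^+$ and a single port. Extend the boundary height to a PL function constant along the collar segments, and let $\Pi$ collapse the collar. There are finitely many leaves up to isomorphism, so the constants can be taken uniform.

\emph{Cables.} Let $Q$ be a child of $P$, and put $\lambda=\lambda_P$ and $\lambda'=\lambda_Q\le\lambda$. A cable lies in $[0,T]\times[0,\lambda]^2$, for any $T\ge\lambda$. At one end is the port assigned to $Q$ in the junction of $P$. At the other end, in a chosen corner, is a port of side $\lambda'$ with the homothetic chart.

Let $(U_Q,\phi_Q)$ be the pleating of $\partial Q$ induced by $G_Q$. Then $(U_Q,(\lambda'/\lambda)\phi_Q)$ is a standard $\lambda$-pleating. Deform the drawing of $\partial Q$ in three stages. First pass from the pleating induced by $G_P$ to this one, by Lemma~\ref{lem:repleat}. Next increase the height linearly to $\phi_Q$. Finally shrink the square to side $\lambda'$ toward the chosen corner.

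Give each stage a length $\lambda/5$, and keep the drawing constant for at least this length at both ends. We obtain embeddings $e_z:\partial Q\to[0,\lambda]^2$, $0\le z\le T$, which move with speed $O(1)$. By \eqref{eq:pleat} and the separation of different circles,
\[
\min\{1,\dist_{\partial Q}(x,y)\}\lesssim|e_z(x)-e_z(y)|\lesssim|e_z(x)-e_{z'}(y)|+|z-z'|.
\]
The surface $\{(z,e_z(x))\}$, with $\Pi(z,e_z(x))=x$, is therefore a module.

\subsection*{Step 4: Packing the modules}

With $Q$ running over the children of $P$, define
\[
h_P=3\lambda_P+\sigma_P^{3/10}+\max_Qh_Q,
\]
where the last term is zero for a leaf. By \eqref{eq:decay}, $\sigma_P^{3/10}\le h_P\le C_1\sigma_P^{3/10}$. Next put $\delta_P=C_2\sigma_P^{-1/70}$, with $C_2$ fixed below, and
\[
v_P=\max\Bigl\{(4C_1)^3\sigma_P,\ (1+\delta_P)\sum_Qv_Q\Bigr\}.
\]
By \eqref{eq:sum}, $v_\Sigma/\sigma_\Sigma$ is at most $(4C_1)^3$ times the largest product of the factors $(1+\delta_P)(1+C\sigma_P^{-1/14})$ along a branch. These products are bounded by Step~1. Since $\Sigma$ has no boundary, $v_\Sigma\lesssim n$.

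We claim that the modules of $P$ and its descendants can be assembled, with disjoint interiors, in any box with sides at least $h_P$ and volume at least $v_P$. Moreover, the port of $P$ may be any prescribed port of side $\lambda_P$ at a corner of the box.

The proof is by induction from the leaves. Write the box as $\prod_i[0,A_i]$, with the corner at the origin and $A_1$ the longest side, and put $\lambda=\lambda_P$. Place the junction or leaf module in $[0,2\lambda]^3$. For each child let
\[
t_Q=h_Q+\frac{v_Q}{(A_2-\lambda)A_3}.
\]
Since $A_1\ge v_P^{1/3}$, we have $2h_P/A_1\le\frac12\sigma_P^{-1/30}$. Since $A_2\ge h_P$, we have $\lambda/A_2\le\min\{\frac13,C\sigma_P^{-1/70}\}$. For a sufficiently large constant $C_2$, it follows that
\[
\frac{3\lambda+\sum_Qt_Q}{A_1}\le\frac{2h_P}{A_1}+\frac1{(1+\delta_P)(1-\lambda/A_2)}\le1 .
\]
With $a=3\lambda+t_{Q_1}$, there is thus room for the boxes
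\[
[3\lambda,a]\times[\lambda,A_2]\times[0,A_3],\qquad[a,a+t_{Q_2}]\times[0,A_2]\times[0,A_3],
\]
which meet the requirements for $Q_1$ and $Q_2$. Cables in
\[
[2\lambda,3\lambda]\times[\lambda,2\lambda]\times[0,\lambda],\qquad[2\lambda,a]\times[0,\lambda]^2
\]
lead from the junction to corner ports of these boxes. If there is only one child, omit the second box and cable. The induction hypothesis proves the claim. In particular, all the modules fit in a cube of side $O(n^{1/3})$.

\subsection*{Step 5: The assembled surface}

Let $S$ be the union of the surfaces in the modules. Their maps $\Pi$ agree at the ports. Decrease $c$ so that $c<\frac12$ and all drawn curves are at distance at least $2c$ from the edges of their ports.

Let $p,q\in S$. The Lipschitz bound is clear if they lie in one module, or if $|p-q|\ge c$, since $\rho\le2$. Otherwise $p$ is within $c$ of the boundary of its box, and so lies on the perpendicular segment over a point $p_0$ of a port. The point $q$ must lie in the module on the other side of that port. As $\Pi(p)=\Pi(p_0)$ and $|p_0-q|\le|p-q|$, the bound for that module applies. The constant therefore does not grow with the depth of the tree.

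Finally, let $S_P$ be the part of $S$ belonging to $P$ and its descendants. We show by induction that its map to $P$ is a uniform limit of homeomorphisms that agree with it on the boundary. The collapse of a collar has this property, and the property is preserved by composition and by gluing along boundaries. This settles the leaves. For any other piece, $S_P$ is obtained by adding collars to the $S_Q$ (the cables and the adjoining parts of $J$), gluing along the cut, and adding an outer collar. The map collapses these collars, applies the children's maps, and then collapses $P^+$ to $P$. The induction follows, and $P=\Sigma$ gives the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{th:law}}
\label{app:law}

Let $\Sigma$ in \eqref{eq:reg} have $n$ vertices. The volume of $\E$ is comparable to the number of $d$-simplices, and hence, by Euler's formula, to $n$.

\emph{Lower bound.} This is the packing argument of \cite{petrova,migliore}. The fields at the vertices are at least $2/K$ apart. By \eqref{eq:sep}, their codes are at least $1/K$ apart. A set of $n\ge2$ such points in $\R^L$ has diameter $\gtrsim n^{1/L}$.

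\emph{Upper bound.} If $d=1$, parametrize $\Sigma$ at constant speed by a segment or by the boundary of a square, and apply Proposition~\ref{prop:uniform} with $s=n$.

If $d=2$, cone off the boundary to obtain a closed surface $\hat\Sigma$ of genus $g$ with at most $2n$ vertices. This does not change $\rho$ on $\Sigma$. The metric $\rho$ is within a factor $\sqrt6$ of the Euclidean distance between barycentric coordinate vectors, so Kirszbraun's theorem extends $\Phi$ to an $O(K)$-Lipschitz map on $\hat\Sigma$.

Take $S$ and $\Pi$ from Theorem~\ref{th:surface}. Regard $S$ as a subset of $[0,Cn^{1/3}]^3\times[0,1]^{L-3}$, and let $G$ fold this box as in Lemma~\ref{lem:box}. Since $\rho\le2$, the decoder $\Phi\circ\Pi\circ G^{-1}$ is $O(1)$-Lipschitz on $G(S)$, and it extends to $\R^L$. For a homeomorphism $\Pi'$ close to $\Pi$, the encoder $G\circ(\Pi')^{-1}\circ(\Phi|_\Sigma)^{-1}$ is continuous and its image has diameter $O(n^{1/L})$. The error tends to zero as $\Pi'\to\Pi$, while the bound on the sensitivity is unchanged.\hfill$\square$

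\section{Proof of Theorem~\ref{th:beam}}
\label{app:beam}

The lower bound adapts the slicing argument of \cite{kb}. The wide cuts of Sol geometry are known \cite{hmt}, and analogous cuts limit circuits for the Fourier transform \cite{thompson}. The new elements are their occurrence in a family of beams and a matching continuous encoder of the whole solid family for every $L\ge3$. Since \eqref{eq:corr} involves only $\Delta u$ and $\Delta v$, we take $u,v\in[0,1]$.

\subsection*{Lower bound}

Rescale as in \eqref{eq:sep}, and write $\Gamma=\Gamma_{\rm dec}$ and $T=\ln s$. For $s\ge4$, fields with $t=0$ and $t=T$ are at distance at least $\sqrt{18/17}>1$, so $\Gamma\gtrsim1$.

For $(u,v)\in[0,1]^2$, let $\gamma_{u,v}$ be the polygonal path of controls
\[
(0,v,0)\to(u,v,0)\to(u,v,T)\to(u,0,T).
\]
The first latent coordinate at its start is a function $X(v)$, and at its end a function $Y(u)$. After a reflection, a median $z_0$ of $X$ is at most a median of $Y$. Then $X(v)\le z_0\le Y(u)$ on a set of measure at least $1/4$, and the corresponding encoded paths meet the hyperplane $\{z_1=z_0\}$.

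The codes in this hyperplane are covered by $O((1+\Gamma)^{L-1})$ sets of diameter $1/5$. Fix one of them, containing the code of $(u',v',t')$. By \eqref{eq:sep} and \eqref{eq:D}, every control with a code in this set satisfies $D\lesssim1$ relative to $(u',v',t')$. If $\gamma_{u,v}$ contains such a control, then
\[
|u-u'|\lesssim1/w',\qquad|v-v'|\lesssim1/\bar w'.
\]
This is immediate on the middle leg. On the first leg it holds because $w'\lesssim1$, and on the last because $\bar w'\lesssim1$. Each set is thus met by paths of total measure $O(1/s)$. Hence $(1+\Gamma)^{L-1}\gtrsim s$, which proves all the lower bounds.

\subsection*{Upper bound}

\emph{Idea of the proof.} The pair $(u,v)$ always carries about $\log s$ bits, which we store in $L-1$ coordinates. As $t$ grows, these coordinates pass from $v$ to $u$ one at a time, by Lemma~\ref{lem:fold}. The last coordinate records $t$ on a scale fine enough to follow each transfer.

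Let $M=L-1\ge2$ and $R=\lceil s^{1/M}\rceil$. By \eqref{eq:D}, it suffices to find a continuous map $\Psi$ of the controls, with image of diameter $O(R)$, such that $\min\{1,D\}\lesssim|\Delta\Psi|$. Increasing $s$ enlarges both $D$ and the control domain, so we may assume $s=R^M$. Define
\[
a_k=\min\{R,\max\{1,w/R^{k-1}\}\}\quad(1\le k\le M),\qquad h=\sum_{k<M}a_k-\frac R{a_M}.
\]
Then $w=a_1\cdots a_M$. Each term of $h$ is nondecreasing in $t$, $dh/dt\ge1$, and $h$ ranges over an interval of length $M(R-1)$. Hence $|\Delta h|$ bounds $|\Delta t|$, $|\Delta(R/a_M)|$, and $|\Delta a_k|$ for $k<M$.

We make $h$ the last coordinate of $\Psi$, so we need only compare settings with $|\Delta h|\le1$. For these, every length used below changes by a bounded factor and may be evaluated at either setting.

\emph{Step 1: the range $w>R^{M-1}$.} Put $(\tilde u,v_0)=F^{R^{M-1},R}_{R/a_M}(u,v)$ and $\tilde w=a_1\cdots a_{M-1}$. Then
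\begin{equation}\label{eq:s1}
|(\Delta u,\Delta v)|_{(w,\,s/w)}\lesssim|(\Delta\tilde u,\Delta v_0)|_{(\tilde w,\,s/\tilde w)}+|\Delta h|.
\end{equation}
Indeed, if $a_M=1$ at both settings, the map is the identity and $\tilde w=w$. Otherwise evaluate the lengths where $a_M>1$. There $\tilde w=R^{M-1}$ and $R/a_M=s/w$, so \eqref{eq:s1} is Lemma~\ref{lem:fold}.

\emph{Step 2: continuous digits of $\tilde u$.} For an integer $m\ge1$, define maps of $[0,1]$ into itself by
\[
X_m(y)=\dist(my,2\Z),\qquad Y_m(y)=\frac y2+\frac1{2m}\sum_{i=1}^{m-1}\min\{1,R(my-i)_+\}.
\]
We claim that
\begin{equation}\label{eq:digit}
\min\{1,ab|\Delta y|\}\lesssim|(\Delta Y_m,\Delta X_m)|_{(b,a)}\qquad\text{if $a=1$, or if $b=m$ and $1\le a\le R$.}
\end{equation}
The bound $|\Delta Y_m|\ge|\Delta y|/2$ settles the case $a=1$, and also the case $b=m$, $m|\Delta y|\ge1$. In the remaining case, let $y<y'$. If no integer lies in $(my,my')$, then $|\Delta X_m|=m|\Delta y|$. Otherwise there is exactly one such integer $i$. With $p=i-my$ and $q=my'-i$, we have $|\Delta X_m|=|p-q|$ and $m|\Delta Y_m|\ge\frac12\min\{1,aq\}$. Since $m|\Delta y|=p+q\le|p-q|+2q$, \eqref{eq:digit} follows.

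Start from $y_{M-1}=\tilde u$. For $k=M-1,\dots,2$, put $y_{k-1}=Y_m(y_k)$ and $x_k=X_m(y_k)$, with $m=R^{k-1}$. Finally put $x_1=y_1$. If $a_k>1$, then $a_1\cdots a_{k-1}=R^{k-1}$. Thus \eqref{eq:digit} applies at every stage, with $a=a_k$ and $b=a_1\cdots a_{k-1}$, and
\begin{equation}\label{eq:s2}
\min\{1,\tilde w|\Delta\tilde u|\}\lesssim\sum_{k<M}\min\{1,a_k|\Delta x_k|\}.
\end{equation}

\emph{Step 3: filling the unused room with $v$.} For $k=1,\dots,M-1$, put
\[
(v_k,z_k)=F^{R^{M-k},R}_{a_k}(v_{k-1},x_k).
\]
Let $b_k=R\prod_{k<i<M}(R/a_i)$, so that $b_0=s/\tilde w$ and $b_{M-1}=R$. Then
\begin{equation}\label{eq:s3}
|(\Delta v_{k-1},\Delta x_k)|_{(b_{k-1},\,a_k)}\lesssim|(\Delta v_k,\Delta z_k)|_{(b_k,\,R)}+|\Delta h|.
\end{equation}
If $a_k=R$ at both settings, the map is the identity and $b_{k-1}=b_k$. Otherwise evaluate the lengths where $a_k<R$. There $a_i=1$ for $i>k$, so $b_k=R^{M-k}$ and $b_{k-1}=Rb_k/a_k$, and \eqref{eq:s3} is Lemma~\ref{lem:fold}.

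Now set
\[
\Psi=(Rv_{M-1},\,Rz_1,\dots,Rz_{M-1},\,h)\in\R^L .
\]
This map is continuous and its image has diameter $O(R)$. Inequalities \eqref{eq:s1}, \eqref{eq:s2}, and \eqref{eq:s3}, together with $|\Delta t|\le|\Delta h|$, give $\min\{1,D\}\lesssim|\Delta\Psi|$. Hence $\Gamma_L^\star(\mathcal B_s,0)\lesssim s^{1/(L-1)}$.\hfill$\square$

\end{document}
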